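\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Gain}{Gain}

\title{Optimal Regret for Recommending to\\ Intermittently Attentive Agents in Unknown Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a moderator who repeatedly recommends actions to $n$ agents in an unknown game and sees only what they play. Alanqary, Baba, Wu and Bayen gave an algorithm for this problem whose analysis requires only that no agent deviates at a loss. Its regret is logarithmic in the horizon $T$ but exponential in $n$. We determine what can be achieved under the same assumption when the agents are many. For a fixed number of actions and $n\ge C\log^4T$, the minimax total gain of the agents from deviating is $\Theta(nT/\log T)$. Moreover, every guarantee of the form $f(n)T^{1-\gamma}$ with fixed $\gamma>0$ has $f(n)\ge2^{\Omega(\sqrt n)}$. The lower bounds hold for exact best-response or quantal-response agents who examine their recommendations on a public periodic schedule and obey at other times. They hold even if attentive agents disclose their exact expected utilities. The same methods show that finding an $\epsilon$-correlated equilibrium by trial and error takes $n^{\Theta(1/\epsilon)}$ trials.
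\end{abstract}

\section{Introduction}

A platform that suggests routes, prices or bids rarely knows the utilities of its users. It learns about them when they reject a suggestion. Alanqary, Baba, Wu and Bayen \cite{abwb} model such a platform as a moderator in an unknown game. The moderator draws private recommendations from an announced distribution, and is charged for the incentives behind the deviations that follow. Their cutting-plane algorithm has regret $O(nM\log T)$, where $n$ is the number of agents, $M$ the number of action profiles and $T$ the number of rounds.

This guarantee asks very little of the agents. Its proof uses only that a deviation never hurts the deviator, so it also covers users who follow the platform for weeks without checking their alternatives. On the other hand $M\ge2^n$, so the guarantee says nothing until $T$ is exponential in the number of users. One might expect this dependence to be removable. Correlated equilibrium is the standard example of a solution concept that stays tractable with many players \cite{hm,pr}. We therefore ask:
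\begin{center}
\emph{How quickly can a platform make its recommendations compliant when the agents are many\\ and do not act on every incentive to deviate?}
\end{center}

\paragraph{Our contributions}
Utilities lie in $[0,1]$, and each agent has at most $m$ actions. We call feedback \emph{admissible} if every deviation is weakly profitable. A mild special case is \emph{intermittent} feedback. Here a schedule, fixed in advance, says which agents are attentive in each round. These agents follow the best-response (BR) or quantal-response (QR) model of \cite{abwb} exactly, and the others obey. The \emph{gain regret} is the total expected utility that the agents gain by their deviations, each evaluated against the recommended play of the others. We address two questions:
\begin{itemize}
\item[-] \textbf{Regret}: What is the optimal rate at horizons far below the size of the game, and how large a prefactor does a faster rate require?
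\item[-] \textbf{Trial complexity}: How many proposals are needed to reach an approximate correlated equilibrium if each failed proposal reveals one violated constraint?
\end{itemize}

\begin{theorem}[Informal minimax regret]
For fixed $m$ and $n\ge C\log^4T$, the minimax gain regret under admissible feedback is $\Theta(nT/\log T)$. The same rate is optimal under intermittent BR feedback and under intermittent QR feedback, even if the schedule is public and attentive agents disclose their exact expected utilities.
\end{theorem}

The upper bound holds for all $n$ and $T$ and is attained by a polynomial-time algorithm. Thus the average gain per agent and round falls to $\epsilon$ after $2^{O(1/\epsilon)}$ rounds, however many agents there are, and in large games this cannot be improved.

The regret in \cite{abwb} also weights each gain by the probability of the recommendation. For that notion and fixed $m$ we obtain $O(nT/\log T)$ and $\Omega(nT/\log^2T)$. For both notions, no bound of the form $\operatorname{poly}(n)\log T$, or even $\operatorname{poly}(n)T^{0.99}$, is possible.

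\begin{theorem}[Informal cost of fast rates]
Fix $\gamma>0$. If an algorithm guarantees regret $f(n)T^{1-\gamma}$ in binary-action games under intermittent BR or QR feedback, then $f(n)\ge2^{\Omega(\sqrt n)}$.
\end{theorem}

Finally, we settle the order of the exponent in the trial-and-error model of Bei, Chen and Zhang \cite{bcz}.

\begin{theorem}[Informal trial complexity]
An $\epsilon$-correlated equilibrium of an unknown game can be found with $(nm)^{O(1/\epsilon)}$ trials. For $n^{-1/6}\le\epsilon\le1/21$, every randomized algorithm needs $n^{\Omega(1/\epsilon)}$ trials, already for $m=2$.
\end{theorem}

The main work is in the lower bound. We split the agents into about $\log T$ groups whose attention follows the digits of a counter. When a slow group becomes attentive, satisfying it changes the incentives of all faster groups. We then mask the utilities with small Gaussian perturbations, so that exact feedback from the fast groups does not betray this change in advance.

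The lower bounds do not apply when every agent is attentive in every round. We also leave two gaps: the factor $\log T$ for the regret notion of \cite{abwb}, and the range between $2^{\Omega(\sqrt n)}$ and $2^{O(n)}$ for the prefactor of a logarithmic rate in binary-action games.

\subsection{Related work}

\paragraph{Recommendations and inverse optimization}
The algorithm of \cite{abwb} builds on the cutting-plane method of \cite{gollapudi}. Recent work gives horizon-independent regret for the underlying problem in dimension $d$, namely $O(d)$ \cite{cai} and the optimal $O(\sqrt d)$ \cite{sakaue,gupta}. For games, $d$ is of order $nM$. These results, like \cite{abwb}, place the unknown vector in the Euclidean unit ball. For utilities in $[0,1]$ they give bounds polynomial in $nM$. Our results show that under admissible feedback no further improvement of such methods can make the dependence on $n$ polynomial.

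\paragraph{Query complexity of correlated equilibria}
When the expected utilities of all agents can be queried, polynomially many queries give an exact correlated equilibrium \cite{pr,jlb}. The exponential lower bounds of \cite{hn,bb} concern queries at pure profiles. Our moderator may query arbitrary correlated distributions and receives exact answers, but only from the attentive agents. Bei, Chen and Zhang \cite{bcz} find equilibria by trial and error with the ellipsoid method in the space of games, and point out that this space is exponentially large in $n$. Jaggard, Schapira and Wright \cite{jsw} study whether game dynamics converge under asynchronous activation.

\paragraph{Calibration and swap regret}
Our algorithm adapts the harmonic weights and the Hilbert transform analysis that Fishelson and Mohri \cite{fm} introduced for high-dimensional calibration. We combine them with the stationary distributions of Hart and Schmeidler \cite{hs}. The link between calibration and correlated equilibrium goes back to \cite{fv}; here it is the moderator who forecasts, and what it forecasts are deviations.

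Sharp lower bounds for calibration appear in \cite{sharp}. Hierarchical adversaries give lower bounds for swap regret \cite{ddfg,pengrub,dfgsz}, and our hierarchy is in their spirit. Those bounds do not imply ours, because their outcomes need not be profitable deviations in one fixed game. That consistency is what makes logarithmic regret possible in \cite{abwb}, and in our setting no adversary chooses the responses at all. Revealing random directions one at a time is a standard device in optimization lower bounds \cite{cdhs}. Lemma~\ref{lem:gauss} is a variant of the information bounds used in adaptive sensing \cite{acd,pw}.

\section{Model and preliminaries}

Agent $i\in[n]$ has an action set $A_i$ with $|A_i|\le m$ and a utility $u_i:A\to[0,1]$, where $A=\prod_iA_i$. For $\bx\in\Delta(A)$, let $x_i(a)$ be the marginal probability of $a\in A_i$. The incentive of agent $i$ to replace $a$ by $a'$ is
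\[
\varphi_i(a,a',\bx)=\sum_{\ba_{-i}}\bx(a,\ba_{-i})\bigl(u_i(a',\ba_{-i})-u_i(a,\ba_{-i})\bigr).
\]
It is linear in $\bx$, and $|\varphi_i(a,a',\bx)|\le x_i(a)$. We write $\varphi(\bx)$ for the vector of all incentives, indexed by the triples $(i,a,a')$ with $a\ne a'$. The distribution $\bx$ is an \emph{$\epsilon$-correlated equilibrium} ($\epsilon$-CE) if no entry of $\varphi(\bx)$ exceeds $\epsilon$.

\paragraph{Recommendations in unknown games.}
We use the protocol of \cite{abwb}. The moderator knows only the action sets. In round $t$ it announces a mechanism $\bx^{(t)}\in\Delta(A)$, draws $\ba^{(t)}\sim\bx^{(t)}$, and tells each agent its own coordinate. It then sees the profile $\ba^{\star(t)}$ that is played. Its algorithm may be any measurable randomized rule. Throughout, $T\ge2$.

\paragraph{Choice models.}
Let $QR_i(\bx,a)=\{a'\in A_i:\varphi_i(a,a',\bx)\ge0\}$. This set always contains the recommendation $a$. A \emph{BR agent} picks a uniformly random maximizer of $\varphi_i(a,\cdot,\bx)$. A \emph{QR agent} picks $a'\in QR_i(\bx,a)$ with probability proportional to $\exp(\beta\varphi_i(a,a',\bx))$, for a fixed $\beta\ge0$.

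\begin{definition}[Admissible feedback]
Feedback is admissible if $a_i^{\star(t)}\in QR_i(\bx^{(t)},a_i^{(t)})$ for all $i$ and $t$. The choices may otherwise depend arbitrarily on the game and the history.
\end{definition}

This is the only property of the responses used in the regret analysis of \cite[Section 5]{abwb}.

\begin{definition}[Intermittent feedback]
Fix sets $S_1,\dots,S_T\subseteq[n]$, known to the moderator. Under intermittent BR (respectively QR) feedback, the agents in $S_t$ respond in round $t$ as BR (respectively QR) agents, and all others obey. We say that there is \emph{disclosure} if after round $t$ each $i\in S_t$ also reveals $\sum_{\ba_{-i}}\bx^{(t)}(a,\ba_{-i})u_i(a',\ba_{-i})$ for all $a,a'\in A_i$.
\end{definition}

Intermittent feedback is admissible, and disclosure can only help the moderator.

\paragraph{Regret.}
An agent who is told $a$ and plays $a'$ gains $\varphi_i(a,a',\bx)/x_i(a)$ in conditional expected utility, provided the others obey. For an algorithm $\mathcal A$, define
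\[
\Gain(\mathcal A)=\E\sum_{t=1}^T\sum_{i=1}^n\frac{\varphi_i(a_i^{(t)},a_i^{\star(t)},\bx^{(t)})}{x_i^{(t)}(a_i^{(t)})},
\qquad
\Reg(\mathcal A)=\E\sum_{t=1}^T\sum_{i=1}^n\varphi_i(a_i^{(t)},a_i^{\star(t)},\bx^{(t)}).
\]
The first quantity is the gain regret, and the second is the regret of \cite{abwb}. Under admissible feedback every summand lies in $[0,1]$, and $\Reg(\mathcal A)\le\Gain(\mathcal A)\le nT$.

\section{Limits of learning from intermittent feedback}
\label{sec:lower}

\begin{theorem}
\label{thm:lower}
Consider binary-action games under intermittent BR or QR feedback, with disclosure. There is an absolute constant $C$ such that the following hold.
\begin{enumerate}
\item[(a)] If $n\ge C\ln^4T$, there is a schedule under which every algorithm $\mathcal A$ has, on some game,
\[
\Gain(\mathcal A)=\Omega(nT/\log T)\qquad\text{and}\qquad\Reg(\mathcal A)=\Omega(nT/\log^2T).
\]
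\item[(b)] Fix $\gamma\in(0,1]$, let $n$ be sufficiently large, and let $T=2^{\lfloor\gamma\sqrt n/600\rfloor}-1$. There is a schedule under which every algorithm $\mathcal A$ has $\Reg(\mathcal A)\ge T^{1-\gamma}$ on some game.
\end{enumerate}
\end{theorem}

By (b), a guarantee $f(n)T^{1-2\gamma}$ for either notion of regret forces $f(n)\ge T^\gamma=2^{\Omega(\gamma^2\sqrt n)}$.

All our lower bounds come from one construction. Fix integers $B\ge2$ and $L,k\ge1$, and a number $\delta\in(0,1/30]$. Put
\[
N=B^L,\qquad Z=kN,\qquad\theta=1-15\delta,\qquad\kappa=\theta^L,
\]
and assume that
\begin{equation}
\label{eq:param}
n\ge L(B-1)k,\qquad\delta^2k\ge62\ln Z.
\end{equation}
In particular $k\ge\delta^{-2}\ge900$. We also have $L\le N$ and $\kappa\ge2^{-L}\ge1/N$.

Every agent has the actions $\pm1$. Form disjoint \emph{groups} $J_{\ell,d}$ of $k$ agents, one for each level $\ell\in[L]$ and digit $d\in[B-1]$. Any remaining agents have constant utility. Write each $t\in\{0,\dots,N-1\}$ in base $B$ as $(t_1,\dots,t_L)$, with the most significant digit first. The schedule is
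\begin{equation}
\label{eq:schedule}
S_t=\bigcup_{\ell:\,t_\ell\ne0}J_{\ell,t_\ell}.
\end{equation}
For $B=2$, the group at level $\ell$ simply alternates between $2^{L-\ell}$ inattentive and $2^{L-\ell}$ attentive rounds.

\begin{proposition}
\label{prop:hard}
Assume \eqref{eq:param}, the schedule \eqref{eq:schedule}, and disclosure. For every algorithm there is a game with utilities in $[0,1]$ on which, with probability at least $9/10$,
\[
V_t\coloneqq\sum_{j\in S_t}\max\bigl\{0,\ \varphi_j(-1,1,\bx^{(t)}),\ \varphi_j(1,-1,\bx^{(t)})\bigr\}\ \ge\ \frac{k\kappa}{10}\qquad\text{for all }t\in[N-1].
\]
\end{proposition}

The proof has two parts. In Section~\ref{sec:keys} we build incentives under which the agents of $S_t$ can be satisfied only by profiles correlated with a secret of index at least $t$. In Section~\ref{sec:mask} we show that these secrets can be kept from the moderator until round $t$.

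\subsection{A hierarchy of keys}
\label{sec:keys}

Let $t[\ell,d]$ denote the number with digits $(t_1,\dots,t_{\ell-1},d,0,\dots,0)$. For $t\ge1$, let $\ell(t)$ be the position of its last nonzero digit. Define the \emph{group} and the \emph{parent} of $t$ by
\[
J(t)=J_{\ell(t),\,t_{\ell(t)}},\qquad\pi(t)=t[\ell(t),0].
\]
Every $t'$ with $\pi(t)\le t'<t$ has $t'_{\ell(t)}<t_{\ell(t)}$. Hence
\begin{equation}
\label{eq:asleep}
J(t)\cap S_{t'}=\emptyset\qquad\text{whenever }\pi(t)\le t'<t.
\end{equation}

Draw \emph{keys} $s_1,\dots,s_{N-1}$ independently and uniformly from $\Sigma=\{\pm1\}^k$. We index the coordinates of $s_t$ by the agents of $J(t)$. For a profile $\ba$ and $s\in\Sigma$, let
\[
\rho_t(\ba,s)=\frac1k\sum_{j\in J(t)}a_js(j),
\]
and let $\rho_{t,j}(\ba,s)$ be the same expression with the term of agent $j$ omitted. The profile $\ba$ \emph{passes} key $t$ if $\rho_t(\ba,s_t)>\delta$. By Hoeffding's inequality and \eqref{eq:param}, for every $\ba$ and $t$,
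\begin{equation}
\label{eq:rare}
2^{-k}\,\bigl|\{s\in\Sigma:\rho_t(\ba,s)>\delta\}\bigr|\le e^{-\delta^2k/2}\le Z^{-31}.
\end{equation}

Each profile has an \emph{address} $\alpha=\alpha(\ba)\in\{0,\dots,N-1\}$, whose digits are determined from left to right. The digit $\alpha_\ell$ is the largest $d\ge1$ such that $\ba$ passes key $\alpha[\ell,d]$, and is $0$ if there is no such $d$. A profile with nonzero address $\alpha$ passes key $\alpha$. The \emph{live key} of group $J_{\ell,d}$ at $\ba$ is $\alpha[\ell,d]$. It depends only on the actions at levels $1,\dots,\ell-1$.

Let $\psi$ equal $1$ on $(-\infty,2\delta]$, equal $0$ on $[3\delta,\infty)$, and be linear in between. For an agent $j$ whose group has live key $v$ at $\ba$, set
\[
F_j(\ba)=s_v(j)\,\psi\bigl(\rho_{v,j}(\ba,s_v)\bigr).
\]
This does not depend on $a_j$. The utility of agent $j$ will be close to $\frac12+\frac14a_jF_j(\ba)$. So a group is drawn toward its live key, and the attraction stops once the correlation reaches $3\delta$. The early cutoff leaves the moderator almost no strict obedience with which to offset incentives elsewhere.

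For a round $t$ and $j\in J_{\ell,t_\ell}$, define the \emph{target} $b_j=s_{t[\ell,t_\ell]}(j)$. For each $\ell$ with $t_\ell\ne0$, put
\[
h_{t,\ell}(\ba)=\frac1{2k}\sum_{j\in J_{\ell,t_\ell}}(b_j-a_j)F_j(\ba)\in[-1,1].
\]
Call the keys \emph{separated} if $\langle s_v,s_w\rangle\ge-\delta k$ for all $v\ne w$. By Hoeffding's inequality this fails with probability at most $N^2Z^{-31}\le1/100$.

\begin{lemma}
\label{lem:incentive}
If the keys are separated and $\alpha(\ba)<t$, then $\sum_{\ell:\,t_\ell\ne0}\theta^\ell h_{t,\ell}(\ba)\ge\kappa/4$.
\end{lemma}

\begin{proof}
Let $\ell^\ast$ be the first position at which $\alpha=\alpha(\ba)$ and $t$ differ, so that $t_{\ell^\ast}>\alpha_{\ell^\ast}\ge0$.

For $\ell\le\ell^\ast$ with $t_\ell\ne0$, the live key of $J_{\ell,t_\ell}$ is $t[\ell,t_\ell]$. Each summand of $h_{t,\ell}$ is then $1-a_jb_j$ times a value of $\psi$, so $h_{t,\ell}(\ba)\ge0$. At level $\ell^\ast$ the profile does not pass this key, by the maximality of $\alpha_{\ell^\ast}$. All arguments of $\psi$ are therefore at most $\delta+1/k\le2\delta$, and $h_{t,\ell^\ast}(\ba)\ge(1-\delta)/2$.

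For $\ell>\ell^\ast$ with $t_\ell\ne0$, the live key $v$ differs from $w=t[\ell,t_\ell]$. Write $\rho=\rho_v(\ba,s_v)$. Since $\psi$ is $(1/\delta)$-Lipschitz, replacing every $\rho_{v,j}$ by $\rho$ changes $h_{t,\ell}$ by at most $1/(\delta k)\le\delta$. Thus
\[
h_{t,\ell}(\ba)\ge\frac{\psi(\rho)}2\Bigl(\frac{\langle s_w,s_v\rangle}k-\rho\Bigr)-\delta\ge-3\delta,
\]
by separation and because $\psi(\rho)=0$ for $\rho\ge3\delta$. Summing over the levels gives at least
\[
\theta^{\ell^\ast}\Bigl(\frac{1-\delta}2-\frac{3\delta}{1-\theta}\Bigr)=\theta^{\ell^\ast}\Bigl(\frac{1-\delta}2-\frac15\Bigr)\ge\frac\kappa4.\qedhere
\]
\end{proof}

\subsection{Masking the keys}
\label{sec:mask}

The functions $F_j$ do not yet give a hard game. A mechanism with full support puts a tiny mass on the profiles that pass a future key, and exact feedback can detect this mass. We hide it under a perturbation that involves every possible value of every key.

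\paragraph{A multilinear formula.}
For $t\ge1$, let
\[
I(t)=\{t\}\cup\bigl\{t[\ell,d]:\ \ell<\ell(t),\ \max(t_\ell,1)\le d\le B-1\bigr\}.
\]
Key $t$ is live exactly when, for every $\ell<\ell(t)$, the profile passes $t[\ell,t_\ell]$ (if $t_\ell\ne0$) and passes no $t[\ell,d]$ with $d>t_\ell$. Therefore
\[
F_j(\ba)=\sum_{t:\,j\in J(t)}s_t(j)\prod_{v\in I(t)}\bigl(c_{t,v}+\chi_{t,j,v}(\ba,s_v)\bigr),
\]
where
\[
\bigl(c_{t,v},\ \chi_{t,j,v}(\ba,s)\bigr)=
\begin{cases}
\bigl(0,\ \mathbf 1[\rho_v(\ba,s)>\delta]\bigr)&\text{if }v=t[\ell,t_\ell]\text{ with }\ell<\ell(t),\\
\bigl(1,\ -\mathbf 1[\rho_v(\ba,s)>\delta]\bigr)&\text{if }v=t[\ell,d]\text{ with }\ell<\ell(t),\ d>t_\ell,\\
\bigl(1,\ \psi(\rho_{t,j}(\ba,s))-1\bigr)&\text{if }v=t.
\end{cases}
\]
Each $\chi_{t,j,v}$ is a nonrandom function bounded by $1$ in absolute value. It vanishes unless $\rho_v(\ba,s)>\delta$, and it depends on $\ba$ only through the actions of $J(v)\setminus\{j\}$. If $\pi(t)\ne0$, then $\pi(t)\in I(t)$ and $c_{t,\pi(t)}=0$.

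\paragraph{The random game.}
For $j\in J(t)$ and $v\in I(t)\cup\{0\}$, let $\eta_{t,j,v}=s_t(j)$ if $v=\pi(t)$, and let $\eta_{t,j,v}=1$ otherwise. Put $\sigma^2=Z^{21}2^{-k}$. For $v\in I(t)$, define the \emph{mask}
\[
\xi_{t,j,v}=\eta_{t,j,v}\,\boldsymbol e_{s_v}+\sigma g_{t,j,v}\in\R^\Sigma.
\]
Here $\boldsymbol e_s$ is a standard basis vector, and the $g_{t,j,v}$ are standard Gaussian vectors, independent of each other and of the keys. We call the first summand the \emph{spike} of the mask. The game is given by $u_j(\ba)=\frac12+\frac14a_jf_j(\ba)$, where
\begin{equation}
\label{eq:game}
f_j(\ba)=\sum_{t:\,j\in J(t)}\eta_{t,j,0}\prod_{v\in I(t)}\Bigl(c_{t,v}+\bigl\langle\chi_{t,j,v}(\ba,\cdot),\,\xi_{t,j,v}\bigr\rangle\Bigr).
\end{equation}
The function $f_j$ does not depend on $a_j$, and it would equal $F_j$ if $\sigma$ were $0$. The interaction is well defined for arbitrary real utilities, so we analyze it without conditioning on their range.

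\begin{lemma}
\label{lem:small}
With probability at least $99/100$, we have $|f_j(\ba)-F_j(\ba)|\le Z^{-2}$ for all $j$ and $\ba$. On this event all utilities lie in $[0,1]$.
\end{lemma}

\begin{proof}
By \eqref{eq:rare}, the Gaussian variable $\langle\chi_{t,j,v}(\ba,\cdot),\sigma g_{t,j,v}\rangle$ has variance at most $\sigma^22^kZ^{-31}=Z^{-10}$. It exceeds $Z^{-4}$ in absolute value with probability at most $2e^{-Z^2/2}$. There are at most $kN^22^k\le Z^22^Z$ distinct such variables, and $Z\ge1800$. So with probability at least $99/100$ none exceeds $Z^{-4}$. Formula \eqref{eq:game} has at most $N$ products of at most $N$ factors, and each unperturbed factor lies in $[-1,1]$. The error is thus at most $N((1+Z^{-4})^N-1)\le2N^2Z^{-4}\le Z^{-2}$. In particular $|f_j|\le2$.
\end{proof}

The next lemma says that exact linear measurements cannot detect a spike unless their span is correlated with it. Its proof is in Appendix~\ref{app:gauss}.

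\begin{lemma}
\label{lem:gauss}
A deterministic algorithm makes a bounded number of adaptive linear queries to a vector $\xi\in\R^D$. Let $\Pi$ be the orthogonal projection onto the span of its queries. Fix $\mu\in\R^D$, and let $P_0$ and $P_1$ be the laws of the transcript when $\xi=\sigma g$ and $\xi=\mu+\sigma g$, respectively, with $g$ standard Gaussian. Then for every $\lambda>0$ and each $i\in\{0,1\}$,
\[
d_{\mathrm{TV}}(P_0,P_1)\le\frac\lambda2+P_i\bigl(\|\Pi\mu\|>\lambda\sigma\bigr).
\]
\end{lemma}

\paragraph{What the moderator sees.}
In the game \eqref{eq:game}, disclosure by agent $j$ in round $t$ amounts to the two \emph{reports}
\[
\sum_{\ba:\,a_j=b}\bx^{(t)}(\ba)f_j(\ba),\qquad b=\pm1.
\]
The reports determine the agent's incentives, and hence the law of its BR or QR response. Fix the random seeds of the algorithm, of the sampling and of the responses; these are independent of the game. Then $\bx^{(t)}$ is a deterministic function of the list $Y_t$ of reports from rounds $1,\dots,t-1$. There are at most $2LkN\le Z^2$ reports in total.

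Key $t$ enters the masks in two ways. It is the position of the spikes in
\[
\mathcal P_t=\{\xi_{t',j,t}:\ t\in I(t'),\ j\in J(t')\},
\]
and it gives the signs of the spikes in $\mathcal S_t=\{\xi_{t,j,\pi(t)}:j\in J(t)\}$. If $\pi(t)=0$, then $\mathcal S_t$ is empty and these signs appear in \eqref{eq:game} as $\eta_{t,j,0}$. Let $D_t$ consist of all keys other than $s_t$ and all masks outside $\mathcal P_t\cup\mathcal S_t$. Set $\lambda=Z^{-6}$.

\begin{lemma}
\label{lem:hidden}
For every $t\in[N-1]$, the law of $(s_t,D_t,Y_t)$ is within total variation distance $3\ell(t)\lambda$ of a law under which $s_t$ is uniform and independent of $(D_t,Y_t)$.
\end{lemma}

\begin{proof}
We use induction on $\ell(t)$ and compare three experiments, run for rounds $1,\dots,t-1$.
\begin{itemize}
\item[-] $\mathsf E_0$ is the real interaction.
\item[-] In $\mathsf E_1$, we replace $\eta_{t,j,\pi(t)}$ by $0$ for all $j\in J(t)$.
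\item[-] In $\mathsf E_2$, we also delete the spikes of all masks in $\mathcal P_t$.
\end{itemize}
In $\mathsf E_2$ neither the masks nor the game involve $s_t$. So $s_t$ is independent of $(D_t,Y_t)$ there, and it suffices to bound the distance from $\mathsf E_0$ to $\mathsf E_2$.

\paragraph{Step 1: A random spike misses a fixed subspace.}
Let $\mathcal C$ be $\mathcal P_t$ or $\mathcal S_t$, so that $|\mathcal C|\le Z$, and concatenate its masks into one vector. Each product in \eqref{eq:game} contains at most one mask of $\mathcal C$. Given all keys and all masks outside $\mathcal C$, every report is therefore a known constant plus a linear query to this vector.

All spikes of $\mathcal C$ have the same position. For fixed signs, let $\mu(s)$ be their concatenation when that position is $s$. The vectors $\mu(s)$, $s\in\Sigma$, are orthogonal and have squared norm $|\mathcal C|$. For any fixed orthogonal projection $\Pi$ of rank at most $Z^2$,
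\[
2^{-k}\sum_{s\in\Sigma}\|\Pi\mu(s)\|^2\le2^{-k}|\mathcal C|\operatorname{tr}\Pi\le2^{-k}Z^3=\lambda^3\sigma^2.
\]
By Markov's inequality, if $s$ is uniform and independent of $\Pi$ and of the signs, then
\begin{equation}
\label{eq:miss}
\Pr\bigl(\|\Pi\mu(s)\|>\lambda\sigma\bigr)\le\lambda.
\end{equation}

\paragraph{Step 2: From $\mathsf E_1$ to $\mathsf E_2$.}
Take $\mathcal C=\mathcal P_t$, and condition on all keys and all masks outside $\mathcal C$. These data have the same law in both experiments and include $(s_t,D_t)$. Apply Lemma~\ref{lem:gauss} with $\mu=\mu(s_t)$ and $i=0$, and average over the conditioning. In $\mathsf E_2$, the key $s_t$ is independent of the projection $\Pi$ together with the signs in $\mu$. By \eqref{eq:miss}, the two laws of $(s_t,D_t,Y_t)$ are within distance $3\lambda/2$.

\paragraph{Step 3: From $\mathsf E_0$ to $\mathsf E_1$.}
Let $v=\pi(t)$. The two experiments differ only in the utilities of the agents in $J(t)$. By \eqref{eq:asleep}, all their reports before round $t$ are made before round $v$. If $v=0$ there are no such reports, and the two laws coincide.

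If $v\ne0$, take $\mathcal C=\mathcal S_t$, and again condition on all keys and all masks outside $\mathcal C$. A report of $j\in J(t)$ under a mechanism $\bx$ queries $\xi_{t,j,v}$ with the vector
\[
\sum_{\ba:\,a_j=b}\bx(\ba)\,\chi_{t,j,v}(\ba,\cdot)\prod_{w\in I(t)\setminus\{v\}}\Bigl(c_{t,w}+\bigl\langle\chi_{t,j,w}(\ba,\cdot),\xi_{t,j,w}\bigr\rangle\Bigr).
\]
The reports of other agents are zero queries. The masks in this product lie outside $\mathcal P_v$ because $w\ne v$, and outside $\mathcal S_v$ because $t\ne v$. Hence $\Pi$ is a function of $(D_v,Y_v)$. So are the signs $s_t(j)$, since $s_t$ is part of $D_v$. As $\ell(v)<\ell(t)$, the induction hypothesis and \eqref{eq:miss} give
\[
\Pr\nolimits_{\mathsf E_0}\bigl(\|\Pi\mu(s_v)\|>\lambda\sigma\bigr)\le\lambda+3\ell(v)\lambda.
\]
Apply Lemma~\ref{lem:gauss} with $\mu=\mu(s_v)$ and $i=1$, and average over the conditioning. The two laws of $(s_t,D_t,Y_t)$ are within distance $3\lambda/2+3\ell(v)\lambda$.

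In both cases, adding the bound of Step 2 gives a total of at most $3\ell(t)\lambda$.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:hard} and Theorem~\ref{thm:lower}}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
Draw the game \eqref{eq:game}. For $t\le v$, the mechanism $\bx^{(t)}$ is a function of $Y_v$. By Lemma~\ref{lem:hidden} and \eqref{eq:rare}, the expected mass it puts on profiles passing key $v$ is at most $Z^{-31}+3L\lambda\le4N\lambda$. Sum over all pairs $t\le v$ and apply Markov's inequality. Except with probability $4N^3\lambda Z^2\le4/Z\le1/100$, the sum of these masses is at most $Z^{-2}$. A profile with address $\alpha\ge t$ passes key $\alpha$, so in that case
\begin{equation}
\label{eq:future}
\bx^{(t)}\bigl(\{\ba:\alpha(\ba)\ge t\}\bigr)\le Z^{-2}\qquad\text{for all }t\in[N-1].
\end{equation}

With probability at least $9/10$, the keys are separated and both \eqref{eq:future} and the conclusion of Lemma~\ref{lem:small} hold. Assume this and fix $t$. For $j\in S_t$ with target $b_j$,
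\[
\varphi_j(-b_j,b_j,\bx^{(t)})=\tfrac14\,\E_{\ba\sim\bx^{(t)}}\bigl[(b_j-a_j)f_j(\ba)\bigr].
\]
Using Lemma~\ref{lem:small}, and then Lemma~\ref{lem:incentive} together with \eqref{eq:future}, we obtain
\begin{align*}
V_t&\ge\sum_{\ell:\,t_\ell\ne0}\theta^\ell\sum_{j\in J_{\ell,t_\ell}}\varphi_j(-b_j,b_j,\bx^{(t)})\\
&\ge\frac k2\Bigl(\E_{\ba\sim\bx^{(t)}}\sum_{\ell:\,t_\ell\ne0}\theta^\ell h_{t,\ell}(\ba)-LZ^{-2}\Bigr)
\ge\frac k2\Bigl(\frac\kappa4-3LZ^{-2}\Bigr).
\end{align*}
Since $3LZ^{-2}\le3/(k^2N)\le\kappa/20$, this is at least $k\kappa/10$.

This holds for every value of the seeds. By averaging, there is a realization of the game for which the event has probability at least $9/10$ over the seeds. By Lemma~\ref{lem:small}, its utilities lie in $[0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $B=2$, $k=\lfloor n/L\rfloor$, $T\le N-1$, and the game of Proposition~\ref{prop:hard}. Suppose that an attentive agent $j$ has $\varphi=\varphi_j(a,-a,\bx^{(t)})>0$. It is told $a$ with probability $x_j^{(t)}(a)\ge\varphi$. It then deviates with probability $1$ under BR, and with probability $e^{\beta\varphi}/(1+e^{\beta\varphi})\ge1/2$ under QR.

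Given $\bx^{(t)}$, round $t$ therefore contributes at least $V_t/2$ to $\Gain$. By the Cauchy--Schwarz inequality and $|S_t|\le Lk$, it contributes at least $V_t^2/(2Lk)$ to $\Reg$. All contributions are nonnegative, so
\begin{equation}
\label{eq:both}
\Gain(\mathcal A)\ge\frac{Tk\kappa}{25},\qquad\Reg(\mathcal A)\ge\frac{Tk\kappa^2}{250L}.
\end{equation}

(a) Let $L=\lceil\log_2(T+1)\rceil$ and $\delta=1/(30L)$. Then $\kappa\ge1-15\delta L=1/2$. Condition \eqref{eq:param} reads $k\ge55800L^2(\ln k+L\ln2)$. It holds once $k/L^3$ exceeds an absolute constant, and hence for $n\ge C\ln^4T$. Now apply \eqref{eq:both}.

(b) Let $\delta=\gamma/60$ and $L=\lfloor\delta\sqrt n/10\rfloor$, so that $T=N-1$. Then $\delta^2k\ge99L$, which exceeds $62(L\ln2+\ln n)$ for large $n$. So \eqref{eq:param} holds. Also $k\ge500L$, and $\theta=1-\gamma/4\ge2^{-\gamma/2}$ gives $\kappa^2\ge N^{-\gamma}$. By \eqref{eq:both} and $N\le2T$, we get $\Reg(\mathcal A)\ge2TN^{-\gamma}\ge T^{1-\gamma}$.
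\end{proof}

\begin{remark}
The same random games are easy if all agents are always attentive. Let $B=2$, and recommend a pure profile that plays the live keys at levels $1,\dots,\ell-1$ and is chosen at random elsewhere. With high probability, the best responses at level $\ell$ spell out its live key. After $L=O(\log T)$ rounds, the moderator holds a profile at which every $F_j$ vanishes and every incentive is at most $Z^{-2}$.
\end{remark}

\begin{remark}
If all utilities are multiplied by $\zeta\in(0,1]$, obeying never costs an agent more than $\zeta$, and BR behavior is unchanged. So the bounds of Theorem~\ref{thm:lower}, multiplied by $\zeta$, hold for agents who all play $\zeta$-approximate best responses in every round.
\end{remark}

\section{Algorithm for low-regret recommendations}
\label{sec:upper}

We now match the lower bound without estimating any utility. Algorithm~\ref{alg:harmonic} proceeds in steps. In step $t$ it proposes a mechanism and receives a nonnegative \emph{feedback vector} $\bq^{(t)}$, indexed like $\varphi$, which records deviations. Let $H_t=\sum_{s=1}^t1/s$.

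\paragraph{Responding to deviations.}
Given $\by\ge0$, regard the numbers $y_i(a,a')$ as the transition rates of a Markov chain on $A_i$. Let $z_i$ be a stationary distribution of this chain, and let $\bz(\by)=z_1\otimes\dots\otimes z_n$. Let $U_i(a)$ be the expected utility of $a$ against $\bigotimes_{j\ne i}z_j$, so that $\varphi_i(a,a',\bz(\by))=z_i(a)(U_i(a')-U_i(a))$. In $\langle\by,\varphi(\bz(\by))\rangle$, the coefficient of $U_i(a)$ is the stationary flow into $a$ minus the flow out of $a$. As in \cite{hs}, it follows that in every game
\begin{equation}
\label{eq:hs}
\langle\by,\varphi(\bz(\by))\rangle=0.
\end{equation}

\paragraph{Generating recommendations.}
Following \cite{fm}, we use harmonic weights twice: once to aggregate past deviations, and once to mix the responses to them.

\begin{algorithm}[h]
\caption{Harmonic recommendations}
\label{alg:harmonic}
\For{$t=1,2,\dots$}{
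$\by^{(t-1)}\gets\sum_{1\le\tau<t-1}\bq^{(\tau)}/(t-1-\tau)$\;
$\bz^{(t-1)}\gets\bz(\by^{(t-1)})$\;
Propose $\bx^{(t)}=H_t^{-1}\sum_{s=0}^{t-1}\bz^{(s)}/(t-s)$ and receive $\bq^{(t)}$\;
}
\end{algorithm}

The mechanism $\bx^{(t)}$ is a mixture of $t$ product distributions, so it is easy to announce and to sample. Step $t$ takes $\operatorname{poly}(n,m,t)$ arithmetic operations.

\paragraph{Regret bound.}
The two notions of regret call for different feedback vectors, which are specified in the proof.

\begin{theorem}
\label{thm:upper}
For every game and all admissible feedback, Algorithm~\ref{alg:harmonic} yields
\begin{enumerate}
\item[(a)] an algorithm $\mathcal A$ with $\Reg(\mathcal A)\le12(2+\ln m)\,nT/\ln T$, and
\item[(b)] an algorithm $\mathcal A'$ with $\Gain(\mathcal A')=O(mnT/\log T)$.
\end{enumerate}
Both observe only the realized actions.
\end{theorem}

Theorems~\ref{thm:lower}(a) and~\ref{thm:upper}(b) together give the minimax rate $\Theta(nT/\log T)$ for every fixed $m\ge2$ and $n\ge C\ln^4T$.

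\subsection{Proof of Theorem~\ref{thm:upper}}

We use M.~Riesz's inequality for the discrete Hilbert transform, with the constant established in \cite{bk}. For $p\ge2$ and every finitely supported real sequence $(c_s)_{s\in\mathbb Z}$,
\begin{equation}
\label{eq:riesz}
\Bigl(\sum_{t}\Bigl|\sum_{s\ne t}\frac{c_s}{t-s}\Bigr|^p\Bigr)^{1/p}\le\pi\cot\Bigl(\frac\pi{2p}\Bigr)\|c\|_p\le2p\|c\|_p.
\end{equation}

\begin{lemma}
\label{lem:harmonic}
Let $p\ge2$ and $1/p+1/p'=1$. For every game and every sequence of feedback vectors, the first $K$ steps of Algorithm~\ref{alg:harmonic} satisfy
\[
\sum_{t=1}^KH_t\bigl\langle\bq^{(t)},\varphi(\bx^{(t)})\bigr\rangle\le2p\,(nmK)^{1/p}\Bigl(\sum_{t=1}^K\|\bq^{(t)}\|_{p'}^{p'}\Bigr)^{1/p'}.
\]
\end{lemma}

\begin{proof}
Let $\phi_s=\varphi(\bz^{(s)})$ for $0\le s<K$, and let $\phi_s=0$ for all other $s$. By linearity, the left side equals $\sum_{t=1}^K\sum_{s<t}\langle\bq^{(t)},\phi_s\rangle/(t-s)$. For each $0\le s<K$, identity \eqref{eq:hs} gives
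\[
\sum_{1\le t<s}\frac{\langle\bq^{(t)},\phi_s\rangle}{t-s}=-\langle\by^{(s)},\phi_s\rangle=0.
\]
Adding these sums, we see that the left side equals
\[
\sum_{t=1}^K\Bigl\langle\bq^{(t)},\ \sum_{s\ne t}\frac{\phi_s}{t-s}\Bigr\rangle.
\]
The entry $(i,a,a')$ of $\phi_s$ is at most $z_i^{(s)}(a)$ in absolute value, so $\|\phi_s\|_p^p\le nm$. Apply H\"older's inequality, and then \eqref{eq:riesz} in each coordinate.
\end{proof}

To remove the weights, note that $H_t\ge\frac12\ln K$ for $t\ge\sqrt K$. Hence for $K\ge2$ and numbers $R_t\in[0,R]$,
\begin{equation}
\label{eq:split}
\sum_{t=1}^KR_t\le R\sqrt K+\frac2{\ln K}\sum_{t=1}^KH_tR_t.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(a) Use one step per round. Let $\bq^{(t)}$ be the indicator of the triples $(i,a_i^{(t)},a_i^{\star(t)})$ of the agents who deviate. The regret of round $t$ is $R_t=\langle\bq^{(t)},\varphi(\bx^{(t)})\rangle\in[0,n]$, and $\|\bq^{(t)}\|_{p'}^{p'}\le n$. With $p=2+\ln m$, Lemma~\ref{lem:harmonic} gives $\sum_tH_tR_t\le2p\,m^{1/p}nT\le2ep\,nT$. By \eqref{eq:split} and $\sqrt T\le T/\ln T$, on every trajectory,
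\[
\sum_{t=1}^TR_t\le(1+4ep)\frac{nT}{\ln T}\le12p\,\frac{nT}{\ln T}.
\]

(b) Let $b=\lceil\ln T\rceil$. Use $K=\lceil T/b\rceil\ge2$ steps, each of which repeats its mechanism for $b$ rounds; the last step may be shorter. In step $t$, call $a\in A_i$ \emph{rare} if $x_i^{(t)}(a)<1/b$. An agent receives a rare recommendation with probability at most $m/b$. So rare recommendations contribute at most $nmT/b$ to $\Gain$.

Set $q_i^{(t)}(a,a')=0$ if $a$ is rare. Otherwise set
\[
q_i^{(t)}(a,a')=\frac{\#\{\text{rounds of step $t$ in which $i$ is told $a$ and plays $a'$}\}}{b\,x_i^{(t)}(a)}.
\]
The remaining gain in step $t$ is then exactly $R_t=b\langle\bq^{(t)},\varphi(\bx^{(t)})\rangle\in[0,nb]$.

Given the past, the number $X$ of times that $i$ is told $a$ in step $t$ is binomial, with at most $b$ trials and success probability $x=x_i^{(t)}(a)$. If $a$ is not rare, then
\[
\E\sum_{a'}q_i^{(t)}(a,a')^2\le\frac{\E X^2}{(bx)^2}\le1+\frac1{bx}\le2.
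\]
Thus $\E\sum_t\|\bq^{(t)}\|_2^2\le2nmK$. Lemma~\ref{lem:harmonic} with $p=2$ and Jensen's inequality give $\E\sum_tH_tR_t\le6nmbK$. By \eqref{eq:split},
\[
\Gain(\mathcal A')\le\frac{nmT}b+nb\sqrt K+\frac{12nmbK}{\ln K}=O\Bigl(\frac{mnT}{\log T}\Bigr).\qedhere
\]
\end{proof}

\section{Finding a correlated equilibrium by trial and error}

In the model of \cite{bcz}, an algorithm submits candidate solutions to a verifier. For our problem, a \emph{trial} is a distribution $\bx\in\Delta(A)$. The verifier accepts if $\bx$ is an $\epsilon$-CE. Otherwise it returns a triple $(i,a,a')$ of its choice with $\varphi_i(a,a',\bx)>\epsilon$. The algorithm must succeed for every game and every verifier.

\begin{theorem}
\label{thm:trial}
For every $\epsilon\in(0,1)$, a deterministic algorithm finds an $\epsilon$-CE with $(nm)^{O(1/\epsilon)}$ trials and arithmetic operations. Conversely, let $n$ be sufficiently large and $n^{-1/6}\le\epsilon\le1/21$. Every randomized algorithm that reaches an accepted trial with probability at least $1/2$ on all binary-action games needs $n^{\Omega(1/\epsilon)}$ trials.
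\end{theorem}

\begin{proof}
For the upper bound, run Algorithm~\ref{alg:harmonic} with $\bq^{(t)}$ the indicator of the returned triple. Suppose that the first $K$ trials fail, and put $p=2+\ln(nm)$. By Lemma~\ref{lem:harmonic},
\[
\epsilon K(\ln K-1)\le\epsilon\sum_{t=1}^KH_t\le2p\,(nm)^{1/p}K\le2epK.
\]
Hence $\ln K\le1+2ep/\epsilon$.

For the lower bound, set
\[
L=\Bigl\lfloor\frac1{21\epsilon}\Bigr\rfloor,\qquad B=\lfloor n^{1/5}\rfloor,\qquad k=\Bigl\lfloor\frac n{LB}\Bigr\rfloor,\qquad\delta=\frac1{30L}.
\]
Then $\kappa\ge1/2$, $\delta^2k=\Omega(n^{4/5}/L^3)$ and $\ln Z\le2L\ln n$. Since $L^4\le n^{2/3}$, condition \eqref{eq:param} holds for large $n$.

Consider the verifier that, in trial $t\le N-1$, returns the first violated constraint of an agent in $S_t$ whenever there is one. A moderator with disclosure can simulate the algorithm against this verifier for as long as such constraints exist; afterwards let it continue arbitrarily. Apply Proposition~\ref{prop:hard} to this moderator. On some game, with probability at least $9/10$, every round $t\le N-1$ has an agent in $S_t$ with an incentive of at least
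\[
\frac{V_t}{Lk}\ge\frac1{20L}>\epsilon.
\]
On this event the simulation is faithful, and the first $N-1=B^L-1=n^{\Omega(1/\epsilon)}$ trials all fail.
\end{proof}

\appendix

\section{Omitted proof from Section~\ref{sec:lower}}
\subsection{Proof of Lemma~\ref{lem:gauss}}
\label{app:gauss}

\begin{proof}
Apply Gram--Schmidt to the queries as they are made. We may thus assume that each query $w_r$ is either zero or a unit vector orthogonal to the earlier ones. The original and the new transcripts determine each other, the projection $\Pi$ is unchanged, and $\|\Pi\mu\|^2=\sum_r\langle w_r,\mu\rangle^2$.

Given the earlier answers, the component of $g$ orthogonal to the earlier queries is still standard Gaussian on that subspace. So the answer to a unit query $w_r$ has conditional law $\mathcal N(0,\sigma^2)$ under $P_0$ and $\mathcal N(\langle w_r,\mu\rangle,\sigma^2)$ under $P_1$.

Stop the algorithm just before the first query that would make $\sum_r\langle w_r,\mu\rangle^2$ exceed $\lambda^2\sigma^2$. By the chain rule, the relative entropy between the two stopped transcripts is an expectation of $\sum_r\langle w_r,\mu\rangle^2/(2\sigma^2)$, summed over the queries made. It is therefore at most $\lambda^2/2$. By Pinsker's inequality, the stopped transcripts can be coupled to agree except with probability $\lambda/2$.

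Extend each stopped transcript to a full one with its own conditional law. If the stopped transcripts agree and the run under $P_i$ was not stopped early, then the full transcripts agree. That run is stopped early exactly when $\|\Pi\mu\|>\lambda\sigma$, which proves the bound.
\end{proof}

\end{document}
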